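# A Spectral Formula for the Canonical Central Path of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cummins, Santamaria and O'Donoghue define a canonical central path for the homogeneous embedding of a quadratic program, and solve its equations in closed form after linearizing complementarity. We show that no linearization is needed if the numbers in their formula are replaced by symmetric matrices. These matrices are indexed by active sets, with regularized basic solutions on the diagonal and pivot directions off it. The resulting quadratic eigenvalue problem gives the exact central points of all $2^\nu$ programs obtained by reversing some of the $\nu$ inequalities. The linearized step reappears as a Rayleigh quotient. The representation yields exact averages over the $2^\nu$ programs for arbitrary data. We compute the geometric mean of every inequality multiplier and deduce that the root-mean-square speed of the path is at most $2\sqrt{d(\mu)}+5$, where $d(\mu)\le\operatorname{rank}A$ is the effective dimension of the constraint matrix. A path-following method with the ordinary logarithmic barrier therefore has a mean iteration bound in which $\sqrt{d(\mu)}$ replaces $\sqrt\nu$. For linear programs, the mean Euclidean length of the entire path is at most $60(\operatorname{rank}A+1)^2$, whatever the conditioning and the number of constraints.

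## 1 Introduction

We study the convex quadratic program (QP)

$$
\min_{x,s}\ \tfrac12x^\top Px+c^\top x\qquad\text{s.t.}\quad Ax+s=b,\quad s\in\{0\}^{m-\nu}\times\mathbb R^\nu_{\ge0},\tag{1}
$$

where $P\succeq0$, $A\in\mathbb R^{m\times n}$ and $\nu\ge1$. We make no assumption of feasibility, full rank or nondegeneracy.

Cummins, Santamaria and O'Donoghue [7] recently attached to (1) a *canonical* central path. It exists for all data, involves no starting point, and lies on a sphere. They also show that its equations can be solved in closed form once complementarity is linearized. The solution is $(x,y)=(x',y')+\tau(x'',y'')$, where the two vectors come from linear solves and $\tau$ comes from a scalar quadratic. We ask what becomes of this formula when nothing is linearized. What are *all* the solutions of the path equations, and can they be written down?

Two features of the canonical path make the question tractable. Because it has no starting point, its equations do not record the direction of an inequality; only the sign of the multiplier does. Because it exists even for infeasible data, each of the $2^\nu$ choices of directions contributes a solution. We call these choices *reorientations*, and show that their solutions together form the spectrum of explicit symmetric matrices. The entries of the matrices are the quantities used by pivoting methods. Averages over interior-point paths thus become averages over a uniformly random active set, which require only linear algebra.

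We prove four main results.

- We solve the path equations by a symmetric quadratic eigenvalue problem. All complex solutions are real, and up to sign they are the central points of the reorientations. The vectors $(x',y')$ and $(x'',y'')$ of [7] are Rayleigh quotients of the same matrices.

- We give an exact formula for the geometric mean of each inequality multiplier, at every barrier parameter. It bounds the mean-square speed of the path in terms of the effective dimension
$$
d(\mu):=\operatorname{tr}\big[A^\top A\,(A^\top A+\mu P+\mu^2I)^{-1}\big]\le\operatorname{rank}A .
$$

- For linear programs, we bound the mean length of the whole path by a function of $\operatorname{rank}A$ alone.

- We give a method that reaches parameter $\varepsilon$ in a mean number of steps $O\big(1+\int_\varepsilon^\Lambda(1+\sqrt{d(\mu)})\,d\mu/\mu\big)$, where $\Lambda$ measures the size of the data. Each step is the closed-form step of [7].

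The matrices have order $2^\nu$ and are used only in the analysis. Our averages include infeasible programs, which are the majority for generic data with $\nu\gg n$. If $P\succ0$ and $A$ has full row rank, every reorientation has an optimal solution.

**Structure:** Section 2 recalls the path and defines reorientations. Section 3 derives the spectral representation, and Section 4 uses it to compute averages. Section 5 gives the algorithm. Longer proofs are collected in Appendix A.

**Notation:** We write $w=(x,y)$ and $u=(w,\tau)$. The set $J$ indexes both the inequality rows and the corresponding coordinates of $w$. The vector $w^{-1}$ has entries $1/w_i$ on $J$ and zeros elsewhere, and $u^{-1}:=(w^{-1},1/\tau)$. Quotients and logarithms of vectors are componentwise. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$. The symbols $\mathbb E_\sigma$ and $\mathbb E_S$ denote uniform averages over $\sigma\in\{\pm1\}^J$ and $S\subseteq J$. A dot denotes $\mu\,\frac{d}{d\mu}$.

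### 1.1 Related work

**Central Curves:** Varchenko [20] showed that the critical points of the logarithmic barrier of a real hyperplane arrangement are all real, with one in each bounded region. Dedieu, Malajovich and Shub [8] treated the classical central paths of all regions as one algebraic curve and bounded their average total curvature. De Loera, Sturmfels and Vinzant [9] refined this using matroids, and Hoşten, Shankar and Torres [11] studied the degree for quadratic and semidefinite programs. These works bound averages by counting intersections. We obtain identities at each value of the barrier parameter.

**Spectral Representations:** The closest precedents are Varchenko's commuting symmetric operators, whose eigenvectors come from critical points of an arrangement [21], and the determinantal representation of reciprocal linear spaces by Kummer and Vinzant [13]. Aomoto and Forrester [4] prove a related summation identity over regions. Theorem 3.1 is in the same spirit, but applies to nonsymmetric systems, which have no potential function. Its matrices live on the cube of complementary bases studied by Stickney and Watson [17]. We are not aware of an earlier form of this representation, or of its extension to the nonlinear embedding.

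**Iteration Bounds:** Averaging over reorientations is the classical sign-invariant model. Under nondegeneracy, simplex variants take a quadratic expected number of pivots in it [1, 2, 18]. The probabilistic analyses of interior-point methods in [3, 10, 22] control the required accuracy and retain the worst-case dimension factor. Lee and Sidford [14] obtain $\tilde O(\sqrt{\operatorname{rank}A}\,\log(1/\varepsilon))$ iterations for every linear program by reweighting the barrier. Jiang, Kyng and Zöcklein [12] use logarithmically many long steps, each solving a nonlinear fixed-point problem. Our bound holds only on average. In exchange, it covers QPs, keeps the unweighted barrier, has no hidden logarithms, and replaces the rank by the effective dimension.

## 2 Preliminaries

### 2.1 The canonical path

The embedding operator of (1) is

$$
Q(u)=\big(Px+A^\top y+c\tau,\ \ -Ax+b\tau,\ \ -c^\top x-b^\top y-x^\top Px/\tau\big),
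$$

which is monotone on $\tau>0$. For $\mu>0$, the canonical central point $u_\mu$ solves

$$
Q(u)/\mu+u=u^{-1}\tag{2}
$$

with $y_J>0$ and $\tau>0$. For all data this point exists, is unique, is smooth in $\mu$, and satisfies $\|u_\mu\|^2=\nu+1$ [7, Proposition 4.1, Theorems 4.2–4.3]. Let $u_\infty$ have $y_J=\mathbf 1$, $\tau=1$ and all other entries zero. Then [7, Proposition 4.8]

$$
\|u_\mu-u_\infty\|\le\|Q(u_\infty)\|/\mu.\tag{3}
$$

Set

$$
M:=I+\frac1\mu\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q:=\frac1\mu\begin{bmatrix}c\\ b\end{bmatrix}.
$$

After multiplying its last row by $\tau$, equation (2) becomes

$$
Mw+\tau q=w^{-1},\tag{4}
$$

$$
\tau^2-\tau q^\top w-x^\top Px/\mu-1=0.\tag{5}
$$

Multiplying (4) by $w^\top$ shows that every real or complex solution of (4) satisfies

$$
\tau^2-\tau q^\top w-x^\top Px/\mu-1=\tau^2+w^\top w-(\nu+1).\tag{6}
$$

We use the Josephy–Newton step of [7] with the current inequality slacks set to $\mu/y_J$. Given $w$, let $D:=\operatorname{diag}(w^{-1})^2$. The step $u^+$ solves

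$$
Q(u^+)/\mu+u^+=(2w^{-1}-Dw^+,\ 1/\tau^+),\qquad\tau^+>0.\tag{7}
$$

By [7, Proposition 5.1], the solution is $w^+=w'+\tau^+w''$, where

$$
(M+D)w'=2w^{-1},\qquad(M+D)w''=-q,\tag{8}
$$

and $\tau^+$ is the positive root obtained by substituting $w'+\tau w''$ into (5).

### 2.2 Reorientations

For $\sigma\in\{\pm1\}^J$, the *reorientation* $\sigma$ is the program obtained by multiplying row $i$ of $(A,b)$ by $\sigma_i$ for each $i\in J$. Take its canonical central point and multiply each such $y_i$ by $\sigma_i$. The resulting vector $u^\sigma=(w^\sigma,\tau^\sigma)$ solves the *original* equations (4)–(5). It is their only real solution with $\tau>0$ and $\operatorname{sign}y_J=\sigma$. We usually suppress its dependence on $\mu$.

## 3 Spectral representation

### 3.1 Pivot matrices

In this subsection $M$ may be any real square matrix with $M+M^\top\succ0$, $q$ any real vector, and $J$ any set of coordinates. Let $F$ be the complement of $J$.

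For $S\subseteq J$, consider the principal submatrix of $M$ on $F\cup S$. Let $\Delta_S>0$ be its determinant, and let $R_S$ be its inverse padded with zeros. For $j\in S$, define

$$
w^S:=-R_Sq,\qquad r_{S,j}:=\sqrt{(R_S)_{jj}}=\sqrt{\Delta_{S-j}/\Delta_S},\qquad g^{S,j}:=R_Se_j/r_{S,j}.
$$

For the QP, $w^S$ is the regularized basic solution in which the inequalities in $S$ are imposed as equalities and the others are dropped. The vector $g^{S,j}$ is the direction of the pivot between $S-j$ and $S$.

For each coordinate $k$, define two symmetric matrices indexed by the subsets of $J$:

$$
(W_k'')_{S,S}:=w_k^S,\qquad(W_k')_{S,S-j}=(W_k')_{S-j,S}:=g_k^{S,j}\quad(j\in S),
$$

with all other entries zero. Finally, put

$$
W_k(\tau):=W_k'+\tau W_k'',\qquad\psi_S(w):=\sqrt{\Delta_S}\,\prod_{i\in S}w_i .
$$

For example, take one coordinate, lying in $J$, and $M=1$. Then $W(\tau)=\begin{bmatrix}0&1\\1&-\tau q\end{bmatrix}$, whose eigenvalues are the two roots of $w(w+\tau q)=1$. This persists in every dimension.

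**Theorem 3.1 (Joint spectrum).** For every real $\tau$, equation (4) has exactly $2^{|J|}$ complex solutions. They are real, with one for each sign pattern on $J$. Their vectors $\psi(w)$ form an orthogonal basis, and

$$
W_k(\tau)\,\psi(w)=w_k\,\psi(w)\qquad\text{for all }k.\tag{9}
$$

In particular, the matrices $W_k(\tau)$ commute. Identity (9) also holds for solutions of (4) with complex $\tau$.

*Proof.* Let $(w,\tau)$ be a complex solution of (4), and fix $S$. We claim that

$$
w=\tau w^S+\sum_{j\in S}\frac{r_{S,j}}{w_j}\,g^{S,j}+\sum_{j\in J\setminus S}\frac{w_j}{r_{S+j,j}}\,g^{S+j,j}.
$$

The two sides agree in the coordinates $J\setminus S$. After multiplication by $M$, both equal $w^{-1}-\tau q$ in the rows $F\cup S$. Since $\Delta_S\ne0$, they are equal. Multiplying by $\psi_S$ gives

$$
\psi_S\,w=\tau\psi_S\,w^S+\sum_{j\in S}\psi_{S-j}\,g^{S,j}+\sum_{j\in J\setminus S}\psi_{S+j}\,g^{S+j,j},\tag{10}
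$$

which is row $S$ of (9).

Now let $\tau$ be real. Since $\psi_\emptyset\ne0$, each $w_k$ is an eigenvalue of a real symmetric matrix, so $w$ is real. Distinct solutions differ in some $w_k$ and hence have orthogonal vectors $\psi$. There are therefore at most $2^{|J|}$ solutions.

For each $\sigma$, the solutions with that sign pattern are the zeros of the sum of $w\mapsto Mw+\tau q$ and the subdifferential of $-\sum_{i\in J}\log(\sigma_iw_i)$. This sum is maximal monotone and strongly monotone, so it has a zero [5, Corollaries 25.5 and 23.37]. ∎

The eigenvalue equation is thus the pivoting tableau of the basis $S$, read at a central point. A first consequence concerns ordinary, non-homogeneous central paths.

**Corollary 3.2 (Convex order).** Let $w(\sigma,t)$ solve $Mw+q=t^2w^{-1}$ with sign pattern $\sigma$. For every finite convex function $f$, the average $\mathbb E_\sigma f(w(\sigma,t))$ is convex and nondecreasing in $t>0$, and is at least $\mathbb E_Sf(w^S)$. In particular, $\mathbb E_\sigma w(\sigma,t)=\mathbb E_Sw^S$ for every $t>0$.

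*Proof.* By rescaling, the points $w(\sigma,t)$ are the joint eigenvalues of $tW_k'+W_k''$. For an orthonormal basis $(\chi_a)$, consider

$$
\sum_af\Big(\big(\chi_a^\top(tW_k'+W_k'')\chi_a\big)_k\Big).
$$

The arguments of $f$ are doubly stochastic averages of the joint eigenvalues. By Jensen's inequality, the sum is largest for a joint eigenbasis, where it equals $\sum_\sigma f(w(\sigma,t))$. This maximum over bases is convex in $t\ge0$. For every $t$, the coordinate basis gives $\sum_Sf(w^S)$, which is the maximum at $t=0$. A convex function on $[0,\infty)$ that is smallest at $0$ is nondecreasing. The last claim follows by taking $\pm f$ linear. ∎

### 3.2 Closed-form solution

We return to the QP and impose the remaining equation (5). Define

$$
\Theta(\tau):=\tau^2I+\sum_kW_k(\tau)^2-(\nu+1)I=:\Theta_2\tau^2+\Theta_1\tau-\Theta_0 .
$$

Applying (6) on the eigenbasis of Theorem 3.1 gives a second expression,

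$$
\Theta(\tau)=(\tau^2-1)I-\tau\sum_kq_kW_k(\tau)-\frac1\mu\sum_{k,l\le n}P_{kl}W_k(\tau)W_l(\tau).\tag{11}
$$

This is the scalar quadratic of [7] with $W',W''$ in place of $w',w''$. Its coefficients have the following form.

- $\Theta_2$ is diagonal, with entries $\theta_S:=1+\|w^S\|^2$.
- $\Theta_1$ is supported on the pairs $\{S,S-j\}$ with $j\in S$, where it equals $(g^{S,j})^\top(w^S+w^{S-j})$.
- $\Theta_0$ has eigenvalues $1+x^\top Px/\mu$, taken over the solutions of (4) with $\tau=0$. Hence $\Theta_0\succeq I$, with equality if $P=0$.

**Theorem 3.3 (Solution of the path equations).** The complex solutions of (4)–(5) are exactly the $2^{\nu+1}$ points $\pm u^\sigma$. Each satisfies

$$
\Theta(\tau)\psi=0,\qquad(W_k'+\tau W_k'')\psi=w_k\psi,
$$

with $\psi=\psi(w)$. The corresponding vectors $(\psi,\tau\psi)$ form a basis of $\mathbb R^{2^{\nu+1}}$, and

$$
\det\Theta(\tau)=\prod_S\theta_S\ \prod_\sigma\big(\tau^2-(\tau^\sigma)^2\big).\tag{12}
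$$

*Proof.* For a complex solution, (9) and (6) give $\Theta(\tau)\psi=0$. The equation $\psi^*\Theta(\tau)\psi=0$ is a real quadratic with positive leading coefficient and negative constant term. Thus $\tau$ is real and nonzero. By Theorem 3.1, $w$ is real too, so the solution is one of the points $\pm u^\sigma$.

Take two solutions with $\tau\ne\bar\tau$. Subtracting the equations $\bar\psi^\top\Theta(\tau)\psi/\tau=0$ and $\bar\psi^\top\Theta(\bar\tau)\psi/\bar\tau=0$ gives

$$
\bar\psi^\top\Theta_0\psi+(\bar\tau\bar\psi)^\top\Theta_2(\tau\psi)=0 .
$$

Their vectors $(\psi,\tau\psi)$ are therefore orthogonal in a positive definite inner product. Solutions with a common $\tau$ have independent vectors by Theorem 3.1. So all $2^{\nu+1}$ vectors are independent. They form an eigenbasis of the companion matrix of $\Theta_2^{-1}\Theta(\tau)$, which proves (12). ∎

### 3.3 Steps as Rayleigh quotients

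The vector $\psi(w)$ is defined whether or not $w$ is central. Using it as a trial vector recovers the linearized step.

**Proposition 3.4 (Rayleigh quotients).** Let $w$ be real with nonzero entries on $J$, and let $\chi:=\psi(w)/\|\psi(w)\|$. The solutions of (8) are

$$
w_k'=\chi^\top W_k'\chi,\qquad w_k''=\chi^\top W_k''\chi .
$$

For every real $\tau$, the vector $w'+\tau w''$ is therefore a convex combination of the $2^\nu$ solutions of (4). If $P=0$, then $\tau^+$ is the positive root of $\chi^\top\Theta(\tau)\chi=0$.

*Proof.* Expansion in principal minors gives $\det(M+D)=\sum_S\Delta_S\prod_{i\in J\setminus S}w_i^{-2}$. Taking logarithmic derivatives in the entries of $M$ yields a known identity (compare [6, 15]),

$$
(M+D)^{-1}=\sum_S\chi_S^2R_S .
$$

Applying it to $-q$ gives $w''$. Since $\chi_{S-j}\,g^{S,j}=\chi_SR_Se_j/w_j$, applying it to $2w^{-1}$ gives $w'$. The convex combination comes from expanding $\chi$ in the eigenbasis of Theorem 3.1. The last claim follows from (11). ∎

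## 4 Averages over reorientations

### 4.1 Geometric means

An individual multiplier $y_i^\sigma$ is the solution of a nonlinear system. Its product over all reorientations factors completely.

**Theorem 4.1 (Product formula).** For every $\mu>0$ and $i\in J$,

$$
\mathbb E_\sigma\log|y_i^\sigma|=\frac14\,\mathbb E_S\log\frac{\Delta_{S-i}^2\,\theta_{S-i}}{\Delta_{S+i}^2\,\theta_{S+i}} .
$$

Moreover, $\mathbb E_\sigma\log\tau^\sigma\ge-\frac12\mathbb E_S\log\theta_S$, with equality if $P=0$.

Appendix A.1 contains the proof. For a linear program, the theorem expresses the mean of the whole barrier through regularized least-squares problems on a random half of the inequalities.

### 4.2 Speed

At a point of a canonical path, let

$$
H:=I+\operatorname{diag}(u^{-1})^2,\qquad G:=H+\nabla Q(u)/\mu,\qquad\|z\|_G^2:=z^\top Gz .
$$

Define the *speed* as $V:=\|\dot u\|_G$. By monotonicity of $Q$, it dominates the local norm $\|\dot u\|_H$ used in [7], and the two agree when $P=0$.

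Differentiating (2) gives $G\dot u=Q(u)/\mu=u^{-1}-u$. The sphere identity gives $u^\top\dot u=0$. Hence

$$
V^2=\sum_{i\in J}\frac{\dot y_i}{y_i}+\frac{\dot\tau}{\tau}.\tag{13}
$$

As for primal central paths [16], the squared speed is the rate of growth of the barrier. Cauchy–Schwarz in (13) gives the usual bound $V\le\sqrt{\nu+1}$. Theorem 4.1 lets us average (13) instead.

**Theorem 4.2 (Mean-square speed).** Let $\lambda_S:=-\mu\frac{d}{d\mu}\log(\Delta_S^2\theta_S)$. For every $\mu>0$,

$$
\mathbb E_\sigma\big[V^2-\dot\tau/\tau\big]=\operatorname{Cov}_S\big(|S|,\lambda_S\big)\le4d(\mu)+18 .
$$

Consequently $(\mathbb E_\sigma V^2)^{1/2}\le2\sqrt{d(\mu)}+5$.

We prove this in Appendix A.1. Two examples show that the order $\sqrt{d(\mu)}$ is correct and that averaging is necessary. In both, $P$, $b$ and $c$ vanish and every row is an inequality, so $\tau=1$.

- If $A$ is diagonal, then $|y_i^\sigma|=(1+A_{ii}^2/\mu^2)^{-1/2}$. Thus $V^2=d(\mu)$ for every $\sigma$, whatever the singular values.
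- If $n=1$ and $A=\mathbf 1$, the original orientation has $y_i=(1+m/\mu^2)^{-1/2}$. Thus $V^2=m\,d(\mu)$, although $d(\mu)\le1$.

### 4.3 Length

Eigenvalue perturbation theory gives a bound over the whole range $0<\mu<\infty$. It compares the motion of the central points with the motion of the pivot directions.

**Theorem 4.3 (Mean length).** If $P=0$, then

$$
\mathbb E_\sigma\int_0^\infty\Big\|\frac{du^\sigma}{d\mu}\Big\|\,d\mu\le60\,(\operatorname{rank}A+1)^2 .
$$

See Appendix A.1 for the proof. The bound involves neither a condition number nor the radius $\sqrt{\nu+1}$ of the sphere. No such bound holds for individual orientations: the path in the second example above is a quarter circle of length $\frac\pi2\sqrt m$.

## 5 Interior-point method

To benefit from Theorem 4.2, a method must take long steps wherever the path is slow. Doubling and halving the step is enough. Let

$$
\Lambda^2:=\|A\|_F^2+2\|b\|^2+\|c\|^2,
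$$

which is the same for all reorientations.

**Algorithm 1: Adaptive Josephy–Newton method**

*Input:* problem (1) and a target $\varepsilon\in(0,\Lambda)$.

1. Set $u\gets u_\infty$, $\ \mu\gets\mu_0:=\max\{\Lambda,\,16\|Q(u_\infty)\|\}$ and $\delta\gets1$.
2. While $\mu>\varepsilon$, make the following trial.
   - Set $\mu^+\gets\max\{\varepsilon,\mu e^{-\delta}\}$ and compute $u^+$ from (7) with parameter $\mu^+$.
   - If $\|y_J^+/y_J-\mathbf 1\|\le\frac14$, accept: $(u,\mu,\delta)\gets(u^+,\mu^+,2\delta)$.
   - Otherwise reject: $\delta\gets\delta/2$.

A trial costs one quasi-definite factorization, two solves and one scalar quadratic. The method does not need to know $d(\mu)$.

Bounding a step count by a length is a standard idea [16], and local convergence for steps that retain the monotone operator is studied in [19]. We need the following two explicit estimates, proved in Appendix A.2. Write $\operatorname{dist}(y,\bar y):=\|\log(y_J/\bar y_J)\|$.

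**Lemma 5.1 (One step).** Let $y_J>0$, and let $u^+$ solve (7) with parameter $\mu$.

(i) If $\operatorname{dist}(y,y_\mu)\le\frac16$, then $\|y_J^+/y_J-\mathbf 1\|\le\frac14$.

(ii) If $\|y_J^+/y_J-\mathbf 1\|\le\frac14$, then $\operatorname{dist}(y^+,y_\mu)$ and $\|u^+-u_\mu\|$ are at most $\frac1{15}$. Also $Q(u^+)+\mu u^+=(0,s,\mu/\tau^+)$, where $s$ vanishes on equality rows and $\frac{15}{16}\mu\le s_iy_i^+\le\mu$ for $i\in J$.

**Lemma 5.2 (Regularity of the speed).** The function $1/(1+V)$ is $3$-Lipschitz in $\log\mu$.

**Theorem 5.3 (Mean iteration count).** On every reorientation, Algorithm 1 terminates at a point satisfying the conclusions of Lemma 5.1(ii) with $\mu=\varepsilon$. Its number of trials, averaged over reorientations, is at most

$$
C\Big(1+\int_\varepsilon^\Lambda\big(1+\sqrt{d(\mu)}\big)\frac{d\mu}{\mu}\Big)
$$

for an absolute constant $C$.

*Proof.* Fix a reorientation. Put $\omega:=1+V$ and $L:=\int_\varepsilon^{\mu_0}\omega\,d\mu/\mu$.

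By (3), $\|u_{\mu_0}-u_\infty\|\le\frac1{16}$. Hence $\operatorname{dist}(y,y_\mu)\le\frac1{15}$ initially, and Lemma 5.1(ii) preserves this. Also $V\le\|u^{-1}-u\|<1$ at $u_{\mu_0}$. Lemma 5.2 bounds the derivative of $\log\omega$ in $\log\mu$ by $3\omega$, so $\omega\le2e^{3L}$ on $[\varepsilon,\mu_0]$.

Suppose a trial has $\delta\le1/(20\omega(\mu))$. By Lemma 5.2, the integral of $\omega$ over the step is at most $\frac1{17}$. Then $\operatorname{dist}(y,y_{\mu^+})\le\frac1{15}+\frac1{17}<\frac16$, and the trial is accepted.

We claim that $\delta\ge1/(40\omega(\mu))$ at every trial. This holds initially, and the previous paragraph shows that it survives a rejection. Along an accepted step we have $1/\omega\le40\delta+3\delta$, so it also survives an acceptance, where $\delta$ doubles.

The same inequality shows that every accepted step except the last contributes at least $\frac1{43}$ to $L$. Suppose a trial is preceded by $N_+$ acceptances and $N_-$ rejections. Then $N_+\le43L$ and

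$$
2^{N_+-N_-}=\delta\ge e^{-3L}/80 .
$$

So there are $O(1+L)$ trials.

It remains to average $L$. On $[\varepsilon,\Lambda]$, Theorem 4.2 gives $\mathbb E_\sigma\omega\le6+2\sqrt{d(\mu)}$. For $\mu>\Lambda$ we have $d(\mu)\le\|A\|_F^2/\mu^2\le1$, so $\mathbb E_\sigma\omega^2\le64$. Independence of the signs gives $\mathbb E_\sigma\|Q(u_\infty)\|^2\le\Lambda^2$, where $Q$ is the operator of the reoriented program. Hence $\Pr(\mu_0>\mu)\le(16\Lambda/\mu)^2$. By Cauchy–Schwarz, the range $\mu>\Lambda$ contributes at most $\int_\Lambda^\infty128\Lambda\mu^{-2}\,d\mu=128$. ∎

In particular, the mean count is $O\big(1+\sqrt{1+\operatorname{rank}A}\,\log(\Lambda/\varepsilon)\big)$. It is smaller when the singular values decay. If the $j$th singular value of $A$ is at most $\Lambda e^{1-j}$, the count is $O\big(1+\log^{3/2}(\Lambda/\varepsilon)\big)$ in every dimension, even when $A$ has full rank.

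## 6 Conclusion

The equations of the canonical central path describe all reorientations of a quadratic program at once. Their solutions are the spectrum of symmetric matrices built from basic solutions and pivot directions, and the closed-form step of [7] is a Rayleigh quotient of these matrices. This gives exact averages for arbitrary data, an iteration bound governed by effective dimension, and a length bound for linear programs that is free of conditioning.

We do not know whether comparable formulas hold for the canonical path when the average is restricted to solvable reorientations, or whether the exponent in Theorem 4.3 is optimal. The construction uses the finite set of bases, so a version for second-order or semidefinite cones would need a new idea.

## References

[1] I. Adler, R. M. Karp and R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *J. Complexity* 3, 1987.

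[2] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM* 32, 1985.

[3] K. M. Anstreicher, J. Ji, F. A. Potra and Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.* 24, 1999.

[4] K. Aomoto and P. J. Forrester. On a Jacobian identity associated with real hyperplane arrangements. *Compositio Math.* 121, 2000.

[5] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, 2017.

[6] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

[7] M. Cummins, M. Santamaria and B. O'Donoghue. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403, 2026.

[8] J.-P. Dedieu, G. Malajovich and M. Shub. On the curvature of the central path of linear programming theory. *Found. Comput. Math.* 5, 2005.

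[9] J. A. De Loera, B. Sturmfels and C. Vinzant. The central curve in linear programming. *Found. Comput. Math.* 12, 2012.

[10] J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

[11] S. Hoşten, I. Shankar and A. Torres. The degree of the central curve in semidefinite, linear, and quadratic programming. arXiv:2011.15115, 2020.

[12] S. Jiang, R. Kyng and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[13] M. Kummer and C. Vinzant. The Chow form of a reciprocal linear space. *Michigan Math. J.* 68, 2019.

[14] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[15] M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[16] Yu. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.* 8, 2008.

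[17] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.* 3, 1978.

[18] M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Math. Program.* 35, 1986.

[19] Q. Tran-Dinh, T. Sun and S. Lu. Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. *Math. Program.* 177, 2019.

[20] A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* 97, 1995.

[21] A. Varchenko. Quantum integrable model of an arrangement of hyperplanes. *SIGMA* 7, 2011.

[22] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Math. Oper. Res.* 19, 1994.

## A Proofs

### A.1 Proofs for Section 4

*Proof of Theorem 4.1.* Setting $\tau=0$ in (12) gives $\prod_\sigma(\tau^\sigma)^2=\det\Theta_0/\prod_S\theta_S$. This proves the claim about $\tau$.

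Fix $i\in J$. By Theorem 3.3, the functions $\psi_S$ and $\tau\psi_S$ form a basis of the real functions on the $2^{\nu+1}$ solutions. Let $T$ be multiplication by $1/y_i$ on this space, so that

$$
|\det T|=\prod_\sigma|y_i^\sigma|^{-2}.
$$

We compute this determinant in the given basis. Let $\mathcal F_0$ and $\mathcal F_1$ be spanned by the basis functions with $i\notin S$ and $i\in S$, respectively. For $S\not\ni i$, abbreviate

$$
r:=r_{S+i,i},\qquad g:=g^{S+i,i},\qquad a:=(Mw^S+q)_i .
$$

We have $T\psi_{S+i}=\psi_S/r$ and $T(\tau\psi_{S+i})=\tau\psi_S/r$. Thus $T$ maps $\mathcal F_1$ diagonally onto $\mathcal F_0$. It follows that $|\det T|$ equals $\prod_{S\not\ni i}r^{-2}$ times the absolute determinant of the block from $\mathcal F_0$ to $\mathcal F_1$.

To find that block, apply row $i$ of $M$ to (10) and add $\tau q_i\psi_S$. Since $(Mg)_i=1/r$,

$$
\psi_S/y_i=a\,\tau\psi_S+\psi_{S+i}/r+(\text{a combination of the }\psi_{S'}\text{ with }i\notin S').
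$$

Modulo $\mathcal F_0$, this gives

$$
T\psi_S\equiv\psi_{S+i}/r,\qquad T(\tau\psi_S)\equiv\tau\psi_{S+i}/r+a\,\tau^2\psi_S .
$$

Row $S$ of $\Theta(\tau)\psi=0$ expresses $\tau^2\psi_S$ in the basis. Among the functions $\tau\psi_{S'}$ with $i\in S'$, only $\tau\psi_{S+i}$ occurs, with coefficient $-(\Theta_1)_{S,S+i}/\theta_S$. The block is therefore triangular. Each $S\not\ni i$ contributes the two diagonal entries

$$
\frac1r\qquad\text{and}\qquad\frac1r-\frac{a\,(\Theta_1)_{S,S+i}}{\theta_S}.
$$

The pivot from $S$ to $S+i$ is $w^{S+i}-w^S=-aR_{S+i}e_i=-ar\,g$. Its inner product with $w^{S+i}+w^S$ gives $\theta_{S+i}-\theta_S=-ar(\Theta_1)_{S,S+i}$. So the second diagonal entry equals $\theta_{S+i}/(r\theta_S)$. Using $r^{-2}=\Delta_{S+i}/\Delta_S$, we obtain

$$
\prod_\sigma|y_i^\sigma|^{-2}=\prod_{S\not\ni i}\frac{\Delta_{S+i}^2\,\theta_{S+i}}{\Delta_S^2\,\theta_S}.
$$

Take logarithms and divide by $-2^{\nu+1}$. ∎

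*Proof of Theorem 4.2.* Differentiate Theorem 4.1, sum over $i$ and use (13):

$$
\mathbb E_\sigma[V^2-\dot\tau/\tau]=\frac14\sum_{i\in J}\mathbb E_S[\lambda_{S+i}-\lambda_{S-i}]=\mathbb E_S\sum_{i\in S}\frac{\lambda_S-\lambda_{S-i}}2 .
$$

The middle expression is $\operatorname{Cov}_S(|S|,\lambda_S)$. We bound the last sum for each fixed $S$.

Write $R:=R_S$, $w:=w^S$ and $\theta:=\theta_S$. Since $M+M^\top\succeq2I$,

$$
\|Rz\|^2\le z^\top Rz,\qquad\|R^\top z\|^2\le z^\top Rz,\qquad\|R\|\le1.\tag{14}
$$

Differentiating the equations that define $w^S$ gives $\dot w=-Rw$. Put $\alpha:=w^\top Rw$ and $f_S:=\alpha/\theta\in[0,1]$. Since $R_{ii}=\Delta_{S-i}/\Delta_S$,

$$
\tfrac12(\lambda_S-\lambda_{S-i})=\dot R_{ii}/R_{ii}+(f_S-f_{S-i}).\tag{15}
$$

*The first term.* Let $A_S$ consist of the equality rows and the rows in $S$, and let $B:=\mu P+\mu^2I$. The block of $R$ on these rows is $Z^{-1}$, where $Z:=I+A_SB^{-1}A_S^\top$. From $\dot B\preceq2B$ we get $-\dot Z\preceq2(Z-I)$. Hence

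$$
\dot R_{ii}\le2(Z^{-1}-Z^{-2})_{ii}\le2R_{ii}(1-R_{ii}).
$$

Moreover, since $A_S^\top A_S\preceq A^\top A$,

$$
\sum_{i\in S}(1-R_{ii})\le\operatorname{tr}(I-Z^{-1})=n-\operatorname{tr}\big[B(A_S^\top A_S+B)^{-1}\big]\le d(\mu).\tag{16}
$$

The first terms in (15) therefore sum to at most $2d(\mu)$.

*The second term.* By (16), at most $2d(\mu)$ indices have $R_{ii}<\frac12$, and each contributes at most $1$. For any other $i\in S$, set $t:=w_i/R_{ii}$, so that $|t|\le2|w_i|$. Denote the quantities for $S-i$ by bars. Then

$$
\bar R=R-\frac{Re_ie_i^\top R}{R_{ii}},\qquad\bar w=w-tRe_i,
$$

and

$$
\theta\,(f_S-f_{S-i})=(\alpha-\bar\alpha)-f_{S-i}\,(\theta-\bar\theta).
$$

By (14), both $\|Re_i\|^2$ and $\|R^\top e_i\|^2$ are at most $R_{ii}$. Expanding $\bar w$ therefore gives

$$
\begin{aligned}
|\theta-\bar\theta|&\le4|w_i|\,|(R^\top w)_i|+2w_i^2,\\
\alpha-\bar w^\top R\bar w&\le2|w_i|\,\big|(R^\top(R+R^\top)w)_i\big|,\\
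\bar w^\top R\bar w-\bar\alpha=\frac{(\bar w^\top Re_i)(e_i^\top R\bar w)}{R_{ii}}&\le2\big(|(R^\top w)_i|+|w_i|\big)\big(|(Rw)_i|+|w_i|\big).
\end{aligned}
$$

By Cauchy–Schwarz, the right-hand sides sum over $i$ to at most $6\|w\|^2$, $4\|w\|^2$ and $8\|w\|^2$. Since $\|w\|^2\le\theta$, these indices contribute at most $18$ in total. This proves the bound $4d(\mu)+18$.

Finally, let $X:=(\mathbb E_\sigma V^2)^{1/2}$. Since $\dot\tau/\tau\le V$, we have $X^2\le X+4d(\mu)+18$. This implies $X\le2\sqrt{d(\mu)}+5$. ∎

*Proof of Theorem 4.3.* Here $Q(u)=Ku$, with $K$ skew-symmetric of rank at most $p:=2\operatorname{rank}A+2$. Equation (2) reads $(I+K/\mu)u=u^{-1}$. Apply Theorem 3.1 to the matrix $I+K/\mu$, with $q=0$ and with the coordinate $\tau$ added to $J$. In this proof, $S$ ranges over subsets of the enlarged set.

The normalized vectors $\chi=\psi/\|\psi\|$ of the solutions $\pm u^\sigma$ are the columns of an orthogonal matrix. Differentiating $u_k=\chi^\top W_k'\chi$ at a unit eigenvector gives $\dot u_k=\chi^\top\dot W_k'\chi$. That is,

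$$
\dot u=2\sum_S\chi_S\sum_{j\in S}\chi_{S-j}\,\dot g^{S,j}.
$$

Take norms, sum over the solutions, and apply Cauchy–Schwarz for each $S$. The rows of the orthogonal matrix are orthonormal, so the cross terms in $j$ vanish and

$$
\mathbb E_\sigma\|\dot u\|\le2\,\mathbb E_S\Big(\sum_{j\in S}\|\dot g^{S,j}\|^2\Big)^{1/2}.\tag{17}
$$

Fix $S$ and work on the coordinates $F\cup S$. Let $K_S$ be the principal submatrix of $K$, let $R=(I+K_S/\mu)^{-1}$, and let $\Pi$ be the orthogonal projector onto $\ker K_S$. Skew-symmetry gives $R_{jj}=\|Re_j\|^2\ge\Pi_{jj}$. In particular, $g^{S,j}=Re_j/\|Re_j\|$ is a unit vector. We split the indices into two groups.

If $\Pi_{jj}\ge\frac12$, then $\|\dot g^{S,j}\|\le\sqrt2\,\|\dot Re_j\|$. The matrix $\dot R=R-R^2$ has singular values $\mu\beta/(\mu^2+\beta^2)$, where $\beta$ runs over the singular values of $K_S$. At most $p$ of these are nonzero, and each of those integrates to $\pi/2$ against $d\mu/\mu$. Thus this group contributes at most $\pi p/\sqrt2$ to the integral of the square root in (17).

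Since $\operatorname{tr}(I-\Pi)\le p$, at most $2p$ indices remain. For each of them, $g^{S,j}$ is the normalization of $\operatorname{adj}(I+K_S/\mu)e_j$, a polynomial of degree at most $p$ in $1/\mu$. This curve meets almost every hyperplane through the origin at most $p$ times. By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its mean number of such intersections. Each of these curves therefore has length at most $\pi p$.

Integrating (17) and using $p\ge2$, the mean length is at most

$$
2\big(\pi p/\sqrt2+2\pi p^2\big)\le15p^2=60(\operatorname{rank}A+1)^2 .\qquad∎
$$

### A.2 Proofs for Section 5

*Proof of Lemma 5.1.* The map $u\mapsto Q(u)/\mu-(0,0,1/\tau)$ is monotone. Subtracting (2) from (7) and pairing with $u^+-u_\mu$ gives

$$
\|u^+-u_\mu\|^2\le\sum_{i\in J}(y_i^+-y_{\mu,i})\Big(\frac2{y_i}-\frac{y_i^+}{y_i^2}-\frac1{y_{\mu,i}}\Big).\tag{18}
$$

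For (i), put $a:=(y_\mu)_J/y_J$ and $a^+:=y_J^+/y_J$. The right-hand side of (18) equals

$$
-\|a^+-a\|^2+(a^+-a)^\top(2\cdot\mathbf 1-a-\mathbf 1/a).
$$

Hence $\|a^+-a\|\le\|a+\mathbf 1/a-2\cdot\mathbf 1\|$. Since $\|\log a\|\le\frac16$,

$$
\|a^+-\mathbf 1\|\le(e^{1/6}-1)+2(\cosh\tfrac16-1)<\tfrac14 .
$$

For (ii), put $\eta:=a^+-\mathbf 1$. Then $y_J^+>0$ and $2/y_i-y_i^+/y_i^2=(1-\eta_i^2)/y_i^+$, which proves the claim about $s$. Let

$$
z_i:=y_{\mu,i}/y_i^+,\qquad\rho^2:=\sum_{i\in J}\big(\sqrt{z_i}-1/\sqrt{z_i}\big)^2 .
$$

Then $\operatorname{dist}(y^+,y_\mu)\le\rho$ and $z_i-1\le\rho(1+\rho)$. Inequality (18) becomes

$$
\|u^+-u_\mu\|^2+\rho^2\le\sum_{i\in J}\eta_i^2(z_i-1)\le\frac{\rho(1+\rho)}{16}.
$$

So $\rho\le\frac1{15}$, and the right-hand side is at most $\frac1{225}$. ∎

*Proof of Lemma 5.2.* Write $h:=\dot u$ and

$$
\gamma:=\frac{h^\top\nabla Q(u)h}{\mu}=\frac1\mu\Big(h_x-\frac{h_\tau}{\tau}x\Big)^{\!\top}P\Big(h_x-\frac{h_\tau}{\tau}x\Big).
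$$

Then $V^2=h^\top Hh+\gamma$ and $\nabla^2Q(u)[h,h]/\mu=(0,0,-2\gamma/\tau)$. Consequently

$$
\dot Gh=-(G-H)h+\zeta,
$$

where $\zeta$ is given by

$$
z^\top\zeta=-2\sum_{i\in J}\frac{z_i}{y_i}\frac{h_i^2}{y_i^2}-2\,\frac{z_\tau}{\tau}\Big(\frac{h_\tau^2}{\tau^2}+\gamma\Big).
$$

In particular, $|z^\top\zeta|\le2V^2\|z\|_G$ for every $z$.

Differentiating $Gh=Q(u)/\mu$ gives $\dot Gh+G\dot h=-Hh$. Therefore

$$
G(\dot h-h)=-2Hh-\zeta .
$$

Pairing with $\dot h-h$ yields $\|\dot h-h\|_G\le2V+2V^2$. It follows that

$$
\Big|\mu\frac{d}{d\mu}V^2\Big|\le2V\|\dot h\|_G+|h^\top\dot Gh|\le7V^2+6V^3\le6V(1+V)^2 .
$$

Thus $|\dot V|\le3(1+V)^2$ wherever $V>0$. Since $V$ is continuous, $1/(1+V)$ is $3$-Lipschitz in $\log\mu$. ∎
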